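# A Finite Urn for Collective Decisions among Infinitely Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each ball in an urn carry a possible collective decision. A random voter compares two random balls, her sincere choice is implemented, and its label is copied onto the other ball. Occasionally, a ball instead receives a fresh proposal drawn from a distribution $\mu$. Brandl and Brandt showed that this process approximates a maximal lottery when the set of alternatives is fixed and finite and the urn is large.

We let the alternatives form any measurable space. Our goal is that no lottery with density at most $1/\eta$ relative to $\mu$ beats the empirical distribution of decisions by an expected majority margin above $\varepsilon$. If preferences have utility representations, we prove that $\tilde O(\eta^{-1}\varepsilon^{-2})$ balls and $\tilde O(\eta^{-1}\varepsilon^{-3})$ rounds achieve this with high probability, whatever the set of alternatives. For arbitrary preferences, both bounds grow by a factor of $1/\varepsilon$. In each case, the number of rounds is worst-case optimal, up to logarithmic factors, among all procedures that compute such a lottery from pairwise comparisons. For preferences with utility representations, a larger urn, again of size independent of the set of alternatives, keeps the guarantee when an adaptive agenda setter supplies all but a fixed fraction of the proposals.

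## 1 Introduction

Social choice theory usually starts from a list of alternatives. Given such a list, maximal lotteries (Fishburn, 1984) answer Condorcet's paradox: there is always a lottery that no other lottery beats in an expected majority comparison. They are also singled out by consistency axioms (Brandl et al., 2016). Many decisions, however, come without a list. A group that divides a budget or agrees on the wording of a text cannot enumerate its options. It can only produce proposals and compare them.

Brandl and Brandt (2024) found that maximal lotteries emerge from a very simple process. An urn holds $N$ balls labeled with alternatives. In every round, one voter compares two of the balls, and the label she prefers overwrites the other. With a small probability $r$, a ball mutates to a random alternative. Their theorem fixes a finite set of alternatives and lets $N$ grow, so that every alternative is represented by many balls and the urn follows a differential equation. The required urn size is explicit only when there is a Condorcet winner.

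The process itself never consults a list. It still makes sense when mutations are drawn from a *proposal distribution* $\mu$, such as the suggestions of random citizens or the outputs of a language model. If $\mu$ has no atoms, each proposal appears once, on a single ball, and is gone for good when its last copy is overwritten. It is then unclear why the urn should do well against alternatives that it has never contained.

We show that it does, with bounds that do not depend on the set of alternatives. We also show that no procedure can get by with substantially fewer comparisons.

### 1.1 Open Agendas, Elicitation, and Agenda Control

No procedure can compete with an alternative that is essentially never proposed. We therefore call a lottery *$(\varepsilon,\eta)$-maximal* if no lottery with density at most $1/\eta$ relative to $\mu$ beats it by a margin of more than $\varepsilon$. We call an electorate *ranked* if its preferences are represented by measurable utility functions. For sincere voters and a suitable mutation rate, the urn process has three properties.

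*Independence of the agenda.* For ranked electorates, $\tilde O(\eta^{-1}\varepsilon^{-2})$ balls make the winners of the first $\tilde O(\eta^{-1}\varepsilon^{-3})$ rounds an $(\varepsilon,\eta)$-maximal lottery with high probability. For arbitrary electorates, $\tilde O(\eta^{-1}\varepsilon^{-3})$ balls and $\tilde O(\eta^{-1}\varepsilon^{-4})$ rounds suffice. We assume no continuity, compactness, or bound on dimension.

*Near-optimal elicitation.* Any procedure that outputs an $(\varepsilon,\eta)$-maximal lottery needs $\Omega(\eta^{-1}\varepsilon^{-3})$ pairwise comparisons in the worst case for ranked electorates, and $\Omega(\eta^{-1}\varepsilon^{-4})$ for arbitrary ones. This holds even with unlimited memory and adaptively chosen questions. Individual rankings thus save exactly one power of $\varepsilon$, and the urn realizes this saving without ever asking for a ranking.

*Resistance to agenda control.* For ranked electorates, an adaptive adversary may supply any fixed fraction of the proposals, say 99%. A larger urn, whose size still does not depend on the set of alternatives, gives the same guarantee.

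There are also limitations. Our guarantee concerns the empirical distribution of decisions. Unlike Brandl and Brandt in the finite case, we make no claim about the contents of the urn in a given round. Our constants are large. The lower bounds concern rounds, and we do not determine the least number of balls that works in the long run.

### 1.2 Applications Beyond Voting

Every symmetric zero-sum game with measurable payoffs in $[-1,1]$ is the margin function of some electorate. The urn is therefore a sampling algorithm for such games on arbitrary action spaces. Its output is a weak smooth equilibrium in the sense of Daskalakis et al. (2024).

The process can also be read as a finite population with zero-sum competition in which every mutation creates a new type. Our result then says that almost no conceivable mutant has a substantial advantage against the time-averaged population, although only a negligible part of the type space has been tried.

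Section 2 defines the model. Section 3 states the upper and lower bounds and sketches their proofs. Section 4 adds the agenda setter, and Section 5 discusses earlier work. The full proofs are in the Appendix.

## 2 The Model

Let $X$ be a measurable space of alternatives. A *lottery* is a probability measure on $X$, and $\mu$ is a fixed lottery, the proposal distribution. We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in the displayed parameters.

An *electorate* is a probability space $V$ of voters, each with an asymmetric relation $\succ_v$ on $X$. Let $\sigma_v(y,z)$ be $1$ if $y\succ_v z$, $-1$ if $z\succ_v y$, and $0$ otherwise. We assume that $\sigma$ is jointly measurable. The electorate is *ranked* if
$$\sigma_v(y,z)=\operatorname{sgn}\big(u_v(y)-u_v(z)\big)$$
for a jointly measurable real function $u$. For finite $X$, this just says that every voter has a weak order.

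### 2.1 Maximal Lotteries

The *margin* of $y$ over $z$ is $M(y,z)=\mathbb E_v\,\sigma_v(y,z)$. It is skew-symmetric and extends bilinearly to lotteries. A lottery $p$ is *maximal* if $M(q,p)\le0$ for every lottery $q$. On an infinite space there may be none, for instance when $X=\mathbb N$ and everybody prefers larger numbers.

**Definition.** An *$\eta$-challenger* is a lottery $q$ with $q(Y)\le\mu(Y)/\eta$ for all measurable $Y\subseteq X$. A lottery $p$ is *$(\varepsilon,\eta)$-maximal* if $M(q,p)\le\varepsilon$ for every $\eta$-challenger $q$.

Conditioning $\mu$ on any set of measure at least $\eta$ gives an $\eta$-challenger. Hence the alternatives that beat an $(\varepsilon,\eta)$-maximal lottery by more than $\varepsilon$ have $\mu$-measure below $\eta$. If $\mu$ is uniform on $d$ alternatives and $\eta\le 1/d$, every lottery is a challenger.

### 2.2 The Urn Process

The state after round $t$ is the vector $x_t\in X^N$ of labels on the $N$ balls. The initial state $x_0$ is arbitrary.

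In round $t$, two balls are drawn uniformly with replacement. An independently drawn voter picks the ball whose label she prefers, tossing a fair coin if she prefers neither. Its label $w_t$ is the collective decision, and we denote the other label by $\ell_t$. Then one of two things happens.

- With probability $1-r$, the round is a *copy round*: the losing ball receives the label $w_t$.
- With probability $r$, it is a *mutation round*: an independently drawn ball receives a fresh proposal $y_t\sim\mu$.

For finite $X$ and uniform $\mu$, this is the Markov chain of Brandl and Brandt (2024). We write $\bar w_n$ for the empirical distribution of $w_1,\dots,w_n$.

## 3 The Results

Informally, we show the following.

> *The mutation rate, the number of balls, and the number of rounds can be chosen as functions of $\varepsilon$ and $\eta$ alone so that the winners form an $(\varepsilon,\eta)$-maximal lottery with high probability.*

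**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\eta\in(0,\frac12]$, $N\ge3$, and*
$$0<r\le\frac{\varepsilon}{C\log(1/(\varepsilon\eta))}.$$
*Suppose that*

*(a) the electorate is ranked and $N/\log^3N\ge C/(r\varepsilon\eta)$, or*

*(b) the electorate is arbitrary and $N/\log^3N\ge C/(r^2\varepsilon\eta)$.*

*Let $T=\lfloor N/(2r)\rfloor$. Then, for all $X$, $\mu$, and $x_0$, the lottery $\bar w_T$ is $(\varepsilon,\eta)$-maximal with probability at least $1-1/N$. Moreover, almost surely, $\bar w_n$ is $(\varepsilon,\eta)$-maximal for all sufficiently large $n$.*

The largest admissible $r$ and the smallest admissible $N$ give the bounds in Section 1.1.

The proof follows the descendants of individual proposals. Suppose that a set of alternatives of substantial $\mu$-measure has a positive average margin against the urn. Members of this set are proposed all the time. Most die out by chance, but some should multiply until they would need more than $N$ balls, which is impossible. The difficulty is that the future of the urn depends on which proposals survive. The urn might evolve so as to beat exactly the survivors and lose to everything else.

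We rule this out by counting. For any *fixed* forecast of the urn's evolution that leaves many alternatives with an advantage, a supermartingale shows that the forecast is exponentially unlikely to come true. We then show that the actual evolution is matched by a forecast with a short description, and we take a union bound over descriptions. In general, a description needs about $r^{-2}$ labels. For ranked electorates, discrepancy theory reduces this to about $r^{-1}$, which accounts for the difference between (a) and (b).

Both bounds on the number of rounds are tight up to logarithmic factors. An *elicitation procedure* has access to an unlimited sequence of independently drawn voters. A *query* names one of these voters and two alternatives, and returns $\sigma_v(y,z)$. The procedure may randomize, choose queries adaptively, and question the same voter repeatedly. In the end it outputs a lottery. The urn process with output $\bar w_T$ is such a procedure with $T$ queries.

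**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $\varepsilon,\eta\in(0,c]$ and all sufficiently large $d$, with $\mu$ uniform on $X=[d]$. Consider a procedure that makes at most $n$ queries.*

*(a) If it outputs an $(\varepsilon,\eta)$-maximal lottery with probability at least $\frac23$ for every ranked electorate, then $n\ge c\,\eta^{-1}\varepsilon^{-3}$.*

*(b) If it does so for every electorate, then $n\ge c\,\eta^{-1}\varepsilon^{-4}$.*

In the hard instances, a fraction of order $\eta$ of the alternatives is better than the rest by a margin of order $\varepsilon$. Finding one of them costs about $\eta^{-1}\varepsilon^{-2}$ queries. Majority cycles force an acceptable lottery to spread over about $\varepsilon^{-1}$ of them in case (a), and over about $\varepsilon^{-2}$ in case (b).

In standard models, the restriction on challengers disappears in the limit. Theorem 1 therefore yields approximations of exact maximal lotteries there.

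**Proposition 1.** *Suppose that*

*(i) $X$ is a compact metric space, $M$ is continuous, and $\mu$ has full support, or*

*(ii) $X$ is the closed Euclidean unit ball in some dimension, $\mu$ is uniform, voters prefer points closer to their ideal points, and the ideal points have a density on $X$.*

*If $p_j$ is $(\varepsilon_j,\eta_j)$-maximal and $\varepsilon_j,\eta_j\to0$, then every weak limit point $p$ of $(p_j)$ is a maximal lottery.*

*Proof.* Let $q$ be $\mu$ conditioned on a small ball around $y$. It is an $\eta_j$-challenger for large $j$. The function $M(q,\cdot)$ is continuous; in case (ii), this holds because spheres are $q$-null. Hence $M(q,p)\le0$.

As the ball shrinks, $M(q,z)\to M(y,z)$ for every $z$ in case (i). The same holds in case (ii) for interior $y$, since a sphere through $y$ asymptotically bisects the ball. So $M(y,p)\le0$.

Finally, let $y$ be a boundary point in case (ii), and let $s\uparrow1$. Then $M(sy,z)\to M(y,z)$ for $z\ne y$, because almost no voter is indifferent between $y$ and $z$. Also $M(sy,y)\to1\ge M(y,y)$. Thus $M(y,p)\le\lim M(sy,p)\le0$. ∎

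**Remark 1 (Changing voters and proposals).** Since $x_0$ is arbitrary, the first claim of Theorem 1 applies to every stretch of $T$ rounds during which the electorate and $\mu$ stay fixed. Between stretches, both may change in response to past decisions.

**Remark 2 (Majority votes).** As Brandl and Brandt observe, deciding each comparison by a majority vote amounts to having a single voter with possibly cyclic preferences. Case (b) covers this variant, with margins replaced by their signs.

**Example 1 (Dividing a budget).** Let $X$ be the set of divisions of one dollar among $k$ people, each of whom cares only about her own share. A grid of divisions has exponentially many points in $k$. The parameters in Theorem 1(a) do not depend on $k$.

**Example 2 (Citizens' proposals).** Let each voter have a draft of some text, and let $\mu$ be the distribution of a random voter's draft. Any group that makes up an $\eta$ fraction of the electorate defines an $\eta$-challenger, namely the draft of a random member. Under the conclusion of Theorem 1, no such group's drafts beat the urn's decisions by an average margin of more than $\varepsilon$. This is so although the number of drafts that are read does not grow with the electorate.

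## 4 The Case of an Agenda Setter

Open agendas invite manipulation by those who make proposals. In multidimensional spatial voting without a majority winner, a chair can lead sincere voters from any alternative to any other through a sequence of majority votes (McKelvey, 1976). One may fear a similar attack on the urn: the chair keeps proposing alternatives tailored to beat its current contents.

To model this, fix $\alpha\in(0,1]$. In each mutation round, the new label is drawn from $\mu$ with probability $\alpha$. Otherwise, an *agenda setter* chooses it. She knows the electorate and may use any measurable, possibly randomized, function of the history. The ball to be relabeled is still drawn at random.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the electorate be ranked, and let $\varepsilon,\eta\in(0,\frac12]$, $\alpha\in(0,1]$, and $N\ge3$. If*
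$$0<r\le\frac{\varepsilon}{C\log(1/(\alpha\varepsilon\eta))}\qquad\text{and}\qquad\frac N{\log^3N}\ge\frac{C}{\alpha r^2\varepsilon\eta},$$
*then both conclusions of Theorem 1 hold for every strategy of the agenda setter.*

Thus $\tilde O(\alpha^{-1}\eta^{-1}\varepsilon^{-3})$ balls suffice. The process need not know which proposals came from the setter.

Her alternatives may be arbitrarily complicated, so they have no short description. But all that matters to one voter about such an alternative is where it falls among the random proposals in her ranking, and this takes only logarithmically many bits. We describe the urn's evolution through the eyes of a small imaginary jury, which the setter does not know.

**Remark 3 (The role of rankings).** The proof of the claim about $\bar w_T$ remains valid if the setter sees the random proposals $y_1,\dots,y_T$ in advance. In this form, the claim fails for arbitrary electorates.

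To see this, let $X=[0,1]\sqcup[0,1]^{T+1}$ and let $\mu$ be uniform on $[0,1]$. A single voter prefers a number to a tuple if the number is not an entry of the tuple, and has no other strict preferences. All balls start with the label $0$, and the setter always submits $z=(0,y_1,\dots,y_T)$. Every comparison is then a coin toss, so the expected share of $z$ after $t$ rounds is $(1-\alpha)(1-(1-r/N)^t)$. The margin $M(\mu,\bar w_T)$ equals the frequency of $z$ among the winners. For $\alpha=\frac12$ and all large $N$, its expectation exceeds $\frac1{20}$.

## 5 Discussion

### 5.1 Equilibrium Learning

For $d$ alternatives, letting two bandit algorithms (Auer et al., 2002) play against each other finds an approximate maximal lottery with $\tilde O(d/\varepsilon^2)$ comparisons (Dudík et al., 2015). This bound is void for infinite $X$. Assos et al. (2023) solve infinite games using best-response oracles and bounds on a combinatorial dimension. The urn uses neither. Drawing options from a reservoir distribution goes back at least to Berry et al. (1997), whose options have fixed qualities.

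Restricting deviations to bounded densities is the idea behind the smooth Nash equilibria of Daskalakis et al. (2024). For two players, their Theorem 4.1 finds a weak smooth equilibrium with $\tilde O(\eta^{-3}\varepsilon^{-6})$ exact payoff queries, and it also covers general-sum games. Theorems 1 and 2 determine the complexity of the voting problem, in which a query reveals only one voter's opinion.

Sparsifying mixed strategies by sampling is due to Althöfer (1994), among others. Charikar et al. (2025) use the voters' rankings to show that approximate maximal lotteries with support size $O(\varepsilon^{-2})$ exist in every finite election; see also Bourneuf et al. (2025). Our jury argument rests on the same observation, that a ranking turns comparisons into thresholds. Their result sparsifies a given maximal lottery and does not concern a process that finds one.

| | Alternatives | Method | Queries |
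|---|---|---|---|
| Brandl and Brandt (2024) | $d$, fixed | urn | asymptotic |
| Dudík et al. (2015) | $d$ | bandit algorithm | $\tilde O(d\varepsilon^{-2})$ |
| Daskalakis et al. (2024) | any finite number | sampling and search | $\tilde O(\eta^{-3}\varepsilon^{-6})$ |
| Theorems 1(a), 2(a): ranked | arbitrary | urn | $\tilde\Theta(\eta^{-1}\varepsilon^{-3})$ |
| Theorems 1(b), 2(b): any electorate | arbitrary | urn | $\tilde\Theta(\eta^{-1}\varepsilon^{-4})$ |
| Theorem 3: ranked, with setter | arbitrary | urn | $\tilde O(\alpha^{-1}\eta^{-1}\varepsilon^{-4})$ |

*Table 1: Related results. The first two rows compete with all lotteries, the others with $\eta$-challengers.*

### 5.2 Evolutionary Dynamics

Laslier and Laslier (2017) obtain convergence to the maximal lottery of a finite tournament with a growing urn and comparisons among three balls. Their argument, like that of Brandl and Brandt, uses the entropy of a maximal lottery relative to the urn. This quantity is infinite whenever the urn misses part of the lottery's support, which is the normal situation here. Ferejohn et al. (1984) study random proposals in a continuous policy space with a single status quo. Mutation from a fixed distribution is the house-of-cards model of Kingman (1978), where fitness does not depend on the population.

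Several of our tools are classical. The function $h$ below is a discrete form of Kendall's (1948) survival probability for a birth-and-death process with varying rates. The union bound over short descriptions is the sample compression argument of Littlestone and Warmuth (1986). Repeated halving and the dyadic factorization of thresholds come from discrepancy theory (Matoušek et al., 1993, 2020). The lower bound uses a standard change of measure. The new step is to compress the whole trajectory of the population, so that survival probabilities can be used in an environment that the survivors themselves create.

Two questions remain open: how many balls are needed in the long run, and whether the extra factor of $1/\varepsilon$ in Theorem 3 is necessary.

## APPENDIX: Proofs

We prove Theorems 1 and 3 together. Appendix A bounds the probability that a fixed forecast comes true. Appendix B constructs short forecasts. Appendix C combines the two and passes from the urn to the winners. Appendix D proves Theorem 2.

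We refer to the setting of Theorem 3 as case (c), and we put $\alpha=1$ in cases (a) and (b). Let $L=\log N$ and
$$K=\lceil360L^2/r\rceil\ \text{ in case (a)},\qquad K=\lceil360L^2/r^2\rceil\ \text{ in cases (b) and (c)}.$$
Until the end of Appendix C, we fix $\delta\in(0,\frac12]$ and assume that $r\le\frac12$, that $N$ exceeds a suitable absolute constant, and that
$$KL\le\delta N.\tag{1}$$
It follows that
$$\delta\ge\frac1N,\qquad rN\ge360L^2,\qquad N\le T\le\frac{N^2}2,\qquad \frac N3\le rT\le\frac N2 .$$

Each round has one of three types: a copy round, a mutation round with a random proposal, or a mutation round of the setter. Let $P\subseteq[T]$ be the set of rounds of the second type. It is convenient to draw $y_t\sim\mu$ in every round, although it is used only if $t\in P$. We also draw a *jury* of $K$ independent voters $v_1,\dots,v_K$, independently of the process.

Let $\mathcal G$ be the $\sigma$-algebra generated by the types of the first $T$ rounds, by $y_1,\dots,y_T$, and by the jury. Let $\mathcal F_t$ be generated by $\mathcal G$ and the history through round $t$. Let $\mathcal E\in\mathcal G$ be the event that at most $N$ of the first $T$ rounds are mutation rounds. By Chernoff's bound, $\mathbb P(\mathcal E)\ge1-e^{-N/6}$.

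Finally, define the margin of $y$ against the urn and its cumulative *score* by
$$a_t(y)=\frac1N\sum_{b\in[N]}M(y,x_{t-1}(b)),\qquad S_t(y)=\frac2N\sum_{s=1}^ta_s(y).$$
Both are $\mathcal F_{t-1}$-measurable.

## A The Probability of a Fixed Forecast

A *forecast* is a sequence $F=(F_1,\dots,F_T)$ of measurable real functions on $X$ that is determined by $\mathcal G$. It is *accurate at $y$* if $|F_t(y)-S_t(y)|\le1$ for all $t\in[T]$. It is *feasible at $y$* if the same inequalities hold with $S_t(y)$ replaced by some sequence that is $0$ at time $0$ and changes by at most $2/N$ per step. Accuracy implies feasibility, and feasibility is determined by $\mathcal G$.

Define functions on $X$ by
$$D_t=\frac{e^{-F_T}}\delta+\frac1N\sum_{s=t+1}^Te^{-F_s}\quad(0\le t\le T),\qquad h_t=\min\Big\{\frac{e^{-F_t}}{D_t},\,e^4\Big\}\quad(1\le t\le T).$$
Note that $h_T=\delta$. Informally, $h_t(y)$ measures the chance that a ball labeled $y$ in round $t$ has many descendants in round $T$ if the forecast is right.

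**Lemma 1.** *If $F$ is feasible at $y$, then $h_t(y)=e^{-F_t(y)}/D_t(y)$ and $D_{t-1}(y)=D_t(y)(1+h_t(y)/N)$ for all $t\in[T]$. Moreover,*
$$\frac1N\sum_{t=1}^Th_t(y)\ge F_T(y)-\log\frac1\delta-3.$$

*Proof.* We omit $y$. Feasibility gives $F_s\le F_t+4$ whenever $t\le s\le \min\{t+N,T\}$. If $t+N\le T$, the first $N$ terms of the sum show that $D_t\ge e^{-F_t-4}$. Otherwise, the term $e^{-F_T}/\delta$ shows it. This proves the first identity, and the second follows from $D_{t-1}-D_t=e^{-F_t}/N$.

Hence $\frac1N\sum_th_t\ge\log(D_0/D_T)$. Since $F_s\le3$ for $s\le N$, we have $D_0\ge e^{-3}$. Also $D_T=e^{-F_T}/\delta$. ∎

**Lemma 2.** *Let $c_0=e^{-21}$. For every forecast $F$, on the event $\mathcal E$,*
$$\mathbb P\big(F\text{ is accurate at }y_s\text{ for all }s\in P\mid\mathcal G\big)\le\exp\Big(\delta N-c_0\sum_{s\in P}h_s(y_s)\Big).$$

*Proof.* Condition on $\mathcal G$. We may assume that $F$ is feasible at $y_s$ for all $s\in P$, since otherwise the probability is $0$. The functions defined next are evaluated only at these alternatives.

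Let $g_t=1+2a_t/N$ in copy rounds and $g_t=1-2/N$ in mutation rounds. Put $G_t=g_1\cdots g_t$, with $G_0=1$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le\frac12$, and since there are at most $N$ mutation rounds,
$$|\log G_t-S_t|\le\frac{4T}{N^2}+N\cdot\frac4N\le6 .$$
Define the weights $\theta_t=e^{-14}/(G_tD_t)$. By Lemma 1,
$$\theta_{t-1}=\frac{g_t}{1+h_t/N}\,\theta_t.\tag{2}$$
Let $A_t$ be the event that $|F_j(y_s)-S_j(y_s)|\le1$ for all $j\in[t]$ and $s\in P$. For $t\ge1$, both $A_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable. Because $\theta_t=e^{-14}h_te^{F_t}/G_t$, on $A_t$ we have
$$c_0h_t\le\theta_t\le e^{-7}h_t\le\min\{1,h_t/8\}.\tag{3}$$

We now mark the descendants of random proposals. Initially no ball is marked. A ball becomes marked when it receives a random proposal, and unmarked when it receives a label from the setter. In a copy round, the losing ball inherits the status of the winning ball. Let $U_t$ be the sum of $\theta_t(x_t(b))$ over the balls $b$ that are marked after round $t$. We claim that, on $A_t$,
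$$\mathbb E\big(e^{-U_t}\mid\mathcal F_{t-1}\big)\le\exp\big(-U_{t-1}-\mathbf 1_{\{t\in P\}}\theta_t(y_t)\big).\tag{4}$$
Put $\omega_b=\theta_t(x_{t-1}(b))$ if $b$ is marked before round $t$, and $\omega_b=0$ otherwise. Let $W=\sum_b\omega_b$.

Consider a copy round with drawn balls $I$ and $J$. Ball $I$ wins with probability $\frac12(1+M(x_{t-1}(I),x_{t-1}(J)))$. The difference $U_t-W$ equals $\omega_I-\omega_J$ if $I$ wins, and $\omega_J-\omega_I$ otherwise. By skew-symmetry, its conditional mean is $\frac2N\sum_b\omega_b\,a_t(x_{t-1}(b))$. Its conditional second moment is at most $\frac2N\sum_b\omega_b^2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get
$$\mathbb E\big(e^{-U_t}\mid\mathcal F_{t-1}\big)\le\exp\Big(-\sum_{b\text{ marked}}\omega_b\Big(g_t(x_{t-1}(b))-\frac{2\omega_b}N\Big)\Big).$$
Since $g_t\ge\frac12$ and $h_t\le N$, inequality (3) gives
$$g_t-\frac{g_t}{1+h_t/N}\ge\frac{h_t}{4N}\ge\frac{2\theta_t}N .$$
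By (2), the sum in the exponent is therefore at least $U_{t-1}$, which proves (4) for copy rounds.

In a mutation round, a uniformly random ball $b$ is relabeled, and $U_t=W-\omega_b+\mathbf 1_{\{t\in P\}}\theta_t(y_t)$. As $e^z\le1+2z$ on $[0,1]$, the mean of $e^{\omega_b}$ is at most $e^{2W/N}$. By (2), $W(1-2/N)\ge U_{t-1}$. So (4) holds here as well.

It follows that
$$Z_t=\mathbf 1_{A_t}\exp\Big(-U_t+\sum_{s\in P,\,s\le t}\theta_s(y_s)\Big)$$
is a supermartingale with $Z_0=1$. On $A_T$, inequality (3) and $h_T=\delta$ give $U_T\le\delta N$. Hence $Z_T\ge\exp(-\delta N+c_0\sum_{s\in P}h_s(y_s))$ on $A_T$. This lower bound is determined by $\mathcal G$, so the lemma follows from $\mathbb E(Z_T\mid\mathcal G)\le1$. ∎

## B Short Forecasts

A *sketch* is a forecast of the form
$$F_t(y)=\rho\sum_{j=1}^k\mathbf 1_{\{t_j\le t\}}f_j(y),\qquad 0\le k\le K,\quad t_j\in[T].$$
In cases (b) and (c), we set $\rho=2T/(NK)$. In case (a), let $\Lambda=180L^{3/2}$, and let $\rho=2^{i+1}/N^2$, where $i\ge0$ is the integer for which $\frac12<\Lambda\rho\le1$.

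In cases (a) and (b), each $f_j$ must be $M(\cdot,z)$ for an entry $z$ of the *pool*
$$x_0(1),\dots,x_0(N),\ y_1,\dots,y_T.$$
Without a setter, the pool contains every label that appears in the urn during the first $T$ rounds.

In case (c), $f_j$ must be one of the $2T+1$ functions
$$\sigma_{v_j}(\cdot,y_s),\qquad 2\cdot\mathbf 1_{\{u_{v_j}(\cdot)\ge u_{v_j}(y_s)\}}-1\qquad(s\in[T]),\qquad\text{or}\qquad-1.\tag{5}$$

The *code* of a sketch lists the times $t_j$ and the indices that specify the functions $f_j$. The set of codes is deterministic and has at most $(1+T(2T+1))^K\le N^{4K}$ elements. For a fixed code, the sketch depends only on the jury and on at most $K$ of the variables $y_s$.

The next lemma says that no accurate sketch can promise much growth. The one after it says that accurate sketches exist.

**Lemma 3.** *There is an absolute constant $C_0$ such that, with probability at least $1-N^{-2}-e^{-N/6}$, every sketch that is accurate at $y_1,\dots,y_T$ satisfies*
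$$H:=\alpha r\sum_{t=1}^T\int h_t\,d\mu\le C_0\delta N.$$

*Proof.* Fix a code, and let $R$ be the set of at most $K$ rounds $s$ whose $y_s$ it uses. Condition on the jury and on the types and proposals of the rounds in $R$. This fixes the functions $h_t$ and the number $H$.

The variables $\mathbf 1_{\{t\in P\}}h_t(y_t)$ with $t\notin R$ are then independent. They lie in $[0,e^4]$ and have means $\alpha r\int h_t\,d\mu$. Since $e^{-c_0z}\le1-c_0z/2$ on this interval, the conditional expectation of $\exp(-c_0\sum_{t\in P}h_t(y_t))$ is at most $\exp(-\frac{c_0}2(H-e^4K))$. Together with Lemma 2, this gives
$$\mathbb P\big(\mathcal E,\ \text{accuracy at }y_1,\dots,y_T,\ H>C_0\delta N\big)\le\exp\Big(\delta N-\frac{c_0}2\big(C_0\delta N-e^4K\big)\Big).$$
By (1), the right-hand side is at most $N^{-4K-2}$ if $C_0$ is large enough. A union bound over the codes completes the proof. ∎

**Lemma 4.** *With probability at least $1-2N^{-2}$, some sketch is accurate at $y_1,\dots,y_T$ and at all alternatives outside a set of $\mu$-measure at most $7\delta$.*

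For case (a), we use the following theorem, which strengthens a result of Banaszczyk (2012).

**Theorem (Kulkarni et al., 2024, Theorem 1).** *For every finite sequence of vectors $\psi_1,\psi_2,\dots$ of Euclidean norm at most $1$, there are random signs $s_1,s_2,\dots$ such that, for every $k$ and every unit vector $\varphi$,*
$$\mathbb E\exp\Big(\frac1{100}\Big\langle\varphi,\sum_{j\le k}s_j\psi_j\Big\rangle^2\Big)\le2 .$$

*Proof of Lemma 4.* We treat the three cases in order of difficulty.

*Case (b).* Fix a run of the process, including $y_1,\dots,y_T$. Draw $K$ independent uniform pairs $(t_j,b_j)\in[T]\times[N]$. Put $z_j=x_{t_j-1}(b_j)$ and $f_j=M(\cdot,z_j)$.

Then $F_t(y)$ is a sum of $K$ independent terms in $[-\rho,\rho]$, and its mean is $S_t(y)$. By Hoeffding's inequality, $F$ fails to be accurate at a given $y$ with probability at most
$$2T\exp\Big(-\frac1{2K\rho^2}\Big)\le2Te^{-Kr^2/2}\le N^{-5}.$$
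Apply a union bound to $y_1,\dots,y_T$, and Markov's inequality to the $\mu$-measure of the set where accuracy fails. With probability at least $1-N^{-2}$, the sketch is accurate at all $y_s$ and outside a set of measure at most $1/N\le\delta$. In particular, such a sketch exists.

*Case (c).* Proceed as in case (b), but with $f_j=\sigma_{v_j}(\cdot,z_j)$. The jury is independent of the run, so the same estimate holds, with the probability now also taken over the jury.

The function $f_j$ need not be of the form (5), so we modify it. Write $u=u_{v_j}$. If $u(z_j)=u(y_s)$ for some $s$, then $f_j=\sigma_{v_j}(\cdot,y_s)$ and no change is needed. Otherwise, let $y_s$ have the least utility above $u(z_j)$ among $y_1,\dots,y_T$, and replace $f_j$ by the second function in (5). If there is no such $y_s$, replace it by $-1$. This changes $f_j$ only on
$$\{y:u(z_j)\le u(y)<u(y_s)\},$$
where $u(y_s)$ is read as $\infty$ in the last case. This set contains none of $y_1,\dots,y_T$.

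Among $T$ independent uniform points in $[0,1]$, the largest gap exceeds $6L/T$ with probability at most $(T+1)e^{-6L}\le N^{-4}$. By the quantile transform, except with this probability, every utility interval of a given juror that contains none of $y_1,\dots,y_T$ has $\mu$-measure at most $6L/T$. There are $K\le N$ jurors. So, with probability at least $1-N^{-3}$, all modifications together affect a set of measure at most $6KL/T\le6\delta$.

*Case (a).* Fix a run. Denote the pool by $z_1,\dots,z_m$, where $m=N+T\le N^2$, and let $\nu=\lceil\log_2m\rceil$. We first write the margins against the pool as inner products of short vectors.

For each voter $v$, sort the pool by increasing utility, breaking ties by index. We use vectors indexed by the dyadic subintervals of $[2^\nu]$. Let $\psi_j(v)$ be the indicator vector of the $\nu+1$ intervals that contain the position of $z_j$.

For $y\in X$, the entries that $v$ ranks below $y$ occupy an initial segment of positions. Those she ranks above $y$, together with the unused positions, occupy a final segment. Each segment is a disjoint union of at most $\nu+1$ dyadic intervals. Let $\varphi_y(v)$ be $1$ on the intervals of the first segment, $-1$ on those of the second, and $0$ elsewhere.

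Then $\langle\varphi_y(v),\psi_j(v)\rangle=\sigma_v(y,z_j)$. Regarding $\varphi_y$ and $\psi_j$ as square-integrable functions of $v$, we obtain
$$M(y,z_j)=\langle\varphi_y,\psi_j\rangle,\qquad\|\psi_j\|=\sqrt{\nu+1},\qquad\|\varphi_y\|\,\|\psi_j\|\le\sqrt2(\nu+1)\le6L .$$

Now consider any list $z^{(1)},z^{(2)},\dots$ of at most $NT$ pool entries. Apply the theorem of Kulkarni et al. in the span of the vectors $\psi_j$, projecting $\varphi_y$ onto this span. It gives random signs such that, for every $y$,
$$\mathbb P\Big(\max_k\Big|\sum_{j\le k}s_jM(y,z^{(j)})\Big|>\Lambda\Big)\le2NT\exp\Big(-\frac{\Lambda^2}{3600L^2}\Big)\le N^{-6}.$$
By a union bound and Markov's inequality, some choice of signs keeps this maximum at most $\Lambda$ at $y_1,\dots,y_T$ and outside a set of measure at most $N^{-2}$.

Suppose that all entries of the list have the same weight. To *halve* the list, keep the entries with the less frequent sign and double the weight. Outside the exceptional set, this changes every weighted prefix sum of margins by at most $\Lambda$ times the old weight.

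Start with the list of all $NT$ labels $x_{t-1}(b)$, each with time stamp $t$, ordered by time and with weight $2/N^2$. The scores $S_t(y)$ are weighted prefix sums of this list. Halve it $i$ times. The final weight is $\rho$, and the errors add up to at most $\Lambda\rho\le1$. The exceptional sets have total measure at most $iN^{-2}\le\delta$. The number of remaining entries is at most
$$\frac{NT}{2^i}=\frac{2T}{N\rho}\le\frac{2\Lambda}r\le K.$$
With their time stamps, they form the required sketch. ∎

## C From the Urn to the Winners

**Lemma 5.** *With probability at least $1-N^{-2}-e^{-N/6}$, all $y$ outside a set of $\mu$-measure at most $\delta$ satisfy*
$$M(y,\bar w_T)\le\frac N{2T}S_T(y)+10r.$$

*Proof.* Fix $y$, let $f=M(y,\cdot)$, and write
$$f(w_t)=\frac{f(w_t)+f(\ell_t)}2+\frac{f(w_t)-f(\ell_t)}2 .$$
The first term lies in $[-1,1]$ and has conditional mean $a_t(y)$. By the Azuma–Hoeffding inequality, its sum over $t\le T$ exceeds $\sum_ta_t(y)+rT$ with probability at most $e^{-r^2T/2}\le e^{-rN/6}\le N^{-3}$. By Markov's inequality, with probability at least $1-N^{-2}$, this happens only for a set of alternatives $y$ of measure at most $1/N\le\delta$.

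In a copy round, $f(w_t)-f(\ell_t)$ equals the change in $\sum_bf(x_t(b))$. In a mutation round, the two differ by at most $4$. On $\mathcal E$, the second terms therefore sum to at most $(2N+4N)/2\le9rT$. Dividing by $T$ gives the claim. ∎

For $\gamma\ge0$, define
$$\Phi_\gamma(p)=\int\max\{M(y,p)-\gamma,\,0\}\,d\mu(y).$$
This function is convex in $p$, non-increasing in $\gamma$, and at most $1$. Every $\eta$-challenger $q$ satisfies
$$M(q,p)\le\gamma+\Phi_\gamma(p)/\eta.\tag{6}$$

**Lemma 6.** *There is an absolute constant $C_1\ge2$ such that, for $\gamma=r(2\log(1/\delta)+16)$,*
$$\mathbb P\big(\Phi_\gamma(\bar w_T)\le C_1\delta/\alpha\big)\ge1-1/N.$$

*Proof.* The events in Lemmas 3, 4, and 5 hold simultaneously with probability at least $1-4N^{-2}-2e^{-N/6}\ge1-1/N$. Take the sketch from Lemma 4. Wherever it is accurate, Lemma 1 gives
$$S_T(y)\le\frac1N\sum_th_t(y)+\log\frac1\delta+4 .$$
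The right-hand side is positive, and $N/(2T)\le3r/2$. By Lemma 5, outside a set of measure at most $8\delta$,
$$M(y,\bar w_T)-\gamma\le\frac{3r}{2N}\sum_th_t(y).$$
Integrating and applying Lemma 3 yields $\Phi_\gamma(\bar w_T)\le8\delta+\frac32C_0\delta/\alpha$. ∎

*Proof of Theorems 1 and 3.* Put $\delta=\alpha\varepsilon\eta/(4C_1)$. If $C$ is large enough, the hypotheses imply that $r\le\frac12$, that $N$ is large, that (1) holds, and that $\gamma\le\varepsilon/2$. By Lemma 6, with probability at least $1-1/N$,
$$\Phi_{\varepsilon/2}(\bar w_T)\le\varepsilon\eta/4.\tag{7}$$
By (6), $\bar w_T$ is then $(\varepsilon,\eta)$-maximal.

For the second claim, divide time into blocks of $T$ rounds. Call a block *bad* if the empirical distribution of its winners violates (7). Lemma 6 holds for every initial state and every strategy of the setter. Given the past, each block is therefore bad with probability at most $1/N\le\delta\le\varepsilon\eta/8$.

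By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the limit superior of the fraction of bad blocks is almost surely at most $\varepsilon\eta/8$. The weight of an unfinished block in $\bar w_n$ tends to $0$. Convexity now gives
$$\limsup_{n\to\infty}\Phi_{\varepsilon/2}(\bar w_n)\le\frac{\varepsilon\eta}4+\frac{\varepsilon\eta}8<\frac{\varepsilon\eta}2$$
almost surely, and (6) completes the proof. ∎

## D The Lower Bound

We first construct electorates in which every concentrated lottery can be beaten. Throughout, $o(1)$ refers to $d\to\infty$ with all other parameters fixed. It is uniform over alternatives, sets, and lotteries.

**Lemma 7.** *Fix $k\ge1$. There are electorates on $[d]$ with margin function $B$, and functions $\pi_Q\colon[d]\to[0,2]$ for all $Q\subseteq[d]$ of size $k$, such that*
$$\frac1d\sum_yB(y,z)=o(1)\ \text{ for all }z,\qquad\frac1d\sum_y\pi_Q(y)=1+o(1),$$
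$$\frac1d\sum_y\pi_Q(y)B(y,p)\ge\kappa-o(1)\quad\text{whenever }p(Q)\ge\tfrac14 .$$
*One can take $\kappa=1/(32k)$ with ranked electorates, and $\kappa=1/(8\sqrt k)$ with arbitrary ones.*

*Proof.* For the ranked case, place the alternatives at equal distances on the circle $\mathbb R/\mathbb Z$. A voter is a uniform point $v$ on the circle, and her utility for $y$ is the fractional part $\{y-v\}$. Then $B(y,z)=1-2\{y-z\}$ for $y\ne z$, which integrates to $0$ over $y$.

Let $\tau(y)=\max\{1/(8k)-\operatorname{dist}(y,Q),0\}$ and $\pi_Q=1-\tau'$, using right derivatives. Then $\pi_Q$ takes values in $[0,2]$ and has integral $1$. Integration by parts gives
$$\int\pi_Q(y)B(y,z)\,dy=2\tau(z)-2\int\tau(y)\,dy .$$
We have $\int\tau\,dy\le1/(64k)$, whereas $\int\tau\,dp\ge1/(32k)$ if $p(Q)\ge\frac14$. This proves the three claims with integrals in place of sums. All integrands have total variation $O(k)$, so the Riemann sums converge uniformly.

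For the other case, take a single voter whose relation is a uniformly random tournament, and let
$$\pi_Q(y)=1+\operatorname{sgn}\sum_{z\in Q}B(y,z).$$
For fixed $Q$ and $z$, the terms with $y\notin Q\cup\{z\}$ are independent, and $\pi_Q(y)$ has mean $1$. The mean of $\pi_Q(y)B(y,z)$ is $0$ if $z\notin Q$. If $z\in Q$, it is $\mathbb E|Z|/k$, where $Z$ is a sum of $k$ independent random signs. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{k/3}.$$
By Hoeffding's inequality and a union bound over at most $d^{k+1}$ pairs $(Q,z)$, some tournament has all the averages within $o(1)$ of their means. Since $4\sqrt3<8$, this tournament has the required properties. ∎

*Proof of Theorem 2.* Let $\lambda=8\varepsilon$ and $\beta=4\eta$, and assume $\varepsilon,\eta\le1/256$. Take $k=\lfloor1/(128\varepsilon)\rfloor$ in case (a) and $k=\lfloor(32\varepsilon)^{-2}\rfloor$ in case (b). Fix the corresponding *base* electorate from Lemma 7. In both cases, $\kappa\ge4\varepsilon$.

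*The instance.* Declare each alternative *good* independently with probability $\beta$. Let $\Gamma$ be the set of good alternatives and $\chi$ its indicator function. A voter draws a base preference and then independently puts each alternative $y$ in an upper tier with probability $\frac12+\lambda\chi_y$, and in a lower tier otherwise. She prefers the upper tier to the lower one and follows her base preference within tiers. The resulting electorate is ranked if the base electorate is. Its margins are
$$M(y,z)=\lambda(\chi_y-\chi_z)+\big(\tfrac12+2\lambda^2\chi_y\chi_z\big)B(y,z),$$
where $2\lambda^2\le\varepsilon/2$.

*A correct output uses many good alternatives.* Apply Hoeffding's inequality and a union bound over the pairs $(Q,z)$. With probability $1-o(1)$, we have $|\Gamma|=(\beta+o(1))d$, and the three relations of Lemma 7 remain true when the term for each $y$ is multiplied by $\chi_y/\beta$.

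On this event, let $q_0$ be uniform on $\Gamma$, and let $q_Q$ be proportional to $\chi\pi_Q$. Their densities are at most $(2+o(1))/\beta$, so they are $\eta$-challengers. If $p$ is $(\varepsilon,\eta)$-maximal, then
$$\varepsilon\ge M(q_0,p)\ge\lambda(1-p(\Gamma))-\varepsilon/2-o(1),$$
and thus $p(\Gamma)\ge\frac34$ for large $d$. Moreover, $p(Q)<\frac14$ for every set $Q$ of size $k$, since otherwise
$$M(q_Q,p)\ge\kappa/2-\varepsilon/2-o(1)>\varepsilon.$$
So the $k$ most likely alternatives carry less than $\frac14$, and every other alternative has probability at most $1/(4k)$.

For the output $p$ of the procedure, define $\zeta_z=\min\{1,4kp(\{z\})\}$. We always have $\sum_z\zeta_z\le4k$. On the event above, a correct output satisfies $\sum_z\chi_z\zeta_z\ge4k(\frac34-\frac14)=2k$. For large $d$, this happens with probability at least $\frac12$. Therefore
$$k\le\beta\sum_z\mathbb E(\zeta_z\mid\chi_z=1).\tag{8}$$

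*Each good alternative is costly to find.* It can only help the procedure if we reveal all base preferences for free and answer each query with the two tiers involved. Let $n_z$ be the number of voters whose tier for $z$ is revealed. Then $\sum_zn_z\le2n$.

Fix $z$ and all $\chi_y$ with $y\ne z$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the transcript, including the procedure's own randomness, for $\chi_z=0$ and $\chi_z=1$. Only the tiers of $z$ have different distributions. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=-\tfrac12\log(1-4\lambda^2)\,\mathbb E_0n_z\le4\lambda^2\,\mathbb E_0n_z .$$
The densities $f_0,f_1$ of these laws satisfy
$$f_1\le2f_0+2\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\qquad\text{and}\qquad\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1).$$
Since $0\le\zeta_z\le1$, it follows that
$$\mathbb E_1\zeta_z\le2\,\mathbb E_0\zeta_z+8\lambda^2\,\mathbb E_0n_z .$$
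Now average over the other $\chi_y$. As $\mathbb P(\chi_z=0)\ge\frac12$, conditioning on $\chi_z=0$ at most doubles the expectation of a non-negative variable. Summing over $z$ and using (8), we get
$$k\le\beta\,(16k+32\lambda^2n).$$
Since $\beta\le\frac1{32}$, this gives $n\ge k/(64\beta\lambda^2)$. Substituting $k$, $\beta$, and $\lambda$ proves both claims. ∎
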